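# RATES OF CONVERGENCE, KOLMOGOROV'S ENTROPY AND THE DIMENSIONALITY REDUCTION PRINCIPLE WHEN THE CONDITIONAL DENSITY IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

A regression type function is estimated without knowledge of the family of conditional distributions that it parametrizes. The scale of the parameter is then arbitrary, so the $L_1$-error is measured after a Lipschitz change of scale. For additive and multiplicative projection pursuit models of smoothness $q$ and dimension $r$, one estimator retains Stone's rate $n^{-q/(2q+r)}$ for every continuously differentiable bi-Lipschitz family and every design. Over all bi-Lipschitz families and all designs, the minimax rate is $\max\{n^{-q/(2q+r)},n^{-2q/(5q+r)}\}$. The dimensionality reduction principle thus holds if and only if $q\le r$. The same threshold occurs with a uniform design, for which a sharper entropy bound is obtained.

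*Key words and phrases.* Regression type function, Kolmogorov's entropy, minimum distance, unknown link, projection pursuit, minimax rate.

## 1. Introduction.

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ has distribution $Q$ on $\mathscr X=[0,1]^d$ and $Y$ is real. Given $X=x$, the response has distribution $P_{\theta(x)}$, a member of a one-parameter family $\{P_t\}$. The function $\theta$ need not be a mean or a quantile, and is called a *regression type function*.

Nicoleris and Yatracos (1997, Theorem 5.1) estimated $\theta$ in $L_1$ at the rate determined by

$$na^2\sim H(a),\tag{1.1}$$

where $H$ is the entropy of the model. For sums and products of $q$-smooth components of dimension at most $r$, this is the rate $n^{-q/(2q+r)}$ predicted by Stone (1985). Their estimator is built from the densities of the $P_t$. They regard knowledge of these densities as the cost of leaving the nature of $\theta$ unspecified.

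Later work added other losses and adaptation in Gaussian noise [Goldenshluger and Lepski (2009)], general composite functions [Baraud and Birgé (2014)], and robustness and adaptation in a given exponential family [Baraud and Chen (2020), Chen (2022)]. The family may also be estimated along with $\theta$, and its complexity then enters the bound [Baraud and Birgé (2018)]. If $t\mapsto P_t$ is only Lipschitz, a bound on this joint error cannot be better than $n^{-1/3}$.

The closest results concern unknown links. Horowitz and Mammen (2007) recover additive components at the optimal rate when the link is monotone and as smooth as the components. In their Section 7 they ask what happens when the degrees of smoothness differ. Rank methods exploit a monotone response, for a linear index [Han (1987), Sherman (1993)] or a nonparametric one [*Deep transformation model* (2024)]. Balabdaoui, Henzi and Looser (2024) obtain the rate $n^{-1/3}$ for a linear index in an unknown, stochastically ordered family.

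In this paper the family is unknown, and need be neither smooth nor ordered. We show that (1.1) is replaced by

$$na^2\sim H(a)+\sqrt{H(a)J(a)}.\tag{1.2}$$

Here $J(a)$ counts the unknown directions of the curve $t\mapsto P_t$ that matter at accuracy $a$. It has three forms.

- If the curve is continuously differentiable, or just locally monotone, $J$ is bounded. The rate of Nicoleris and Yatracos then holds with no knowledge of the densities and no assumption on the design.
- For an arbitrary bi-Lipschitz curve, $J=1/a$. The resulting rate is minimax over all designs in every projection pursuit model. It is faster than $n^{-1/3}$ when $q>r$.
- If the design density is bounded above and below, one may also take $J=a^{-d/q}$. The effective dimension is then at most $(r+d)/2$.

The main results are in Section 5, and the proofs are in the Appendix.

## 2. Definitions, models and assumptions. Related methods.

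Write $q=p+\alpha$, with $p$ an integer and $0<\alpha\le1$, and fix $\Gamma\ge1$. Let $\Theta_{q,m}$ consist of the functions on $[-\sqrt d,\sqrt d]^m$ whose derivatives of orders $0,\dots,p$ are bounded by $\Gamma$, those of order $p$ being $\alpha$-Hölder with constant $\Gamma$. The two *supermodels* are

$$\theta(x)=\sum_{j=1}^K g_j(B_jx)\qquad\text{and}\qquad\theta(x)=\prod_{j=1}^K g_j(B_jx).$$

Here $g_j\in\Theta_{q,r_j}$, and $B_j$ is an unknown $r_j\times d$ matrix with rows of unit length. The dimension of the model is $r=\max r_j\le d$. These classes include the four models of Nicoleris and Yatracos (1997). Our lower bounds use only coordinate projections $B_j$, so the enlargement plays no part in them. All regression type functions take values in $G=[-R,R]$, $R\ge1$.

The assumptions of that paper are the following.

(A1) The $L_1$-distance between $P_s$ and $P_t$ lies between two positive multiples of $|s-t|$.

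(A2) The family is known.

(A3) $Q$ has a density bounded away from zero and infinity.

(A4) The Kullback information between $P_s$ and $P_t$ is at most a multiple of $(s-t)^2$.

We drop (A2). Let $\mathscr H=L_2(\gamma)$, with $\gamma$ the standard normal law, and denote its norm by $\|\cdot\|_*$. Regard the distribution function $F_t$ of $P_t$ as an element of $\mathscr H$, and put $Z_i=I\{Y_i\le\cdot\}$. Then $\|Z_i\|_*\le1$ and $E(Z_i\mid X_i)=F_{\theta(X_i)}$. Any other bounded Hilbert-valued transform of $Y$ could be used in Theorem 5.1. For constants $0<c_1\le c_2$ and $0\le\kappa\le1$ we assume:

(B1) $c_1|s-t|\le\|F_s-F_t\|_*\le c_2|s-t|$ for $s,t\in G$.

(B2) For each interval $I\subset G$ of length at most $\kappa$ there is a unit vector $w\in\mathscr H$ such that $\langle w,F_t-F_s\rangle\ge c_1(t-s)$ for $s<t$ in $I$.

Condition (B2) is void when $\kappa=0$.

**DEFINITION 2.1.** For $L\ge1$, and with $\|\cdot\|$ the norm of $L_1(Q)$,

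$$\rho_L(u,v)=\max\Big\{\inf_\phi\|v-\phi\circ u\|,\ \inf_\psi\|u-\psi\circ v\|\Big\},$$

where $\phi$ and $\psi$ range over the $L$-Lipschitz functions on the line.

For $G$-valued functions $\rho_L\le R$. Changing one argument by at most $a$ in sup-norm changes $\rho_L$ by at most $La$.

**REMARK 2.1.** Removing (A2) requires three changes in the formulation.

First, the conditional law may depend on $x$ only through $\theta(x)$. An unknown further dependence would leave $\theta$ completely unidentified.

Second, $(\theta,\{P_t\})$ and $(\psi\circ\theta,\{P_{\psi^{-1}(t)}\})$ generate the same data, so the loss must allow a change of scale. Proposition 3.1 shows when a single monotone change suffices.

Third, the lower bound in (A1) must be taken in a weaker norm, as in (B1). Divide $[0,1]$ into $N$ equal cells. Let $\varsigma$ equal $1$ and $-1$ on the two halves of each cell, in independent random orders. The densities $1+t\varsigma(y)/(2R)$ satisfy (A1) uniformly in $N$. Whatever $\theta$ is, the averaged likelihood equals one when the responses lie in different cells. Letting $N\to\infty$ excludes uniformly consistent estimation.

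Several tools are borrowed. Selection by pairwise tests goes back to Le Cam (1973), and our criterion follows Birgé (2006). Matchings of violated constraints come from property testing [Berman, Raskhodnikova and Yaroslavtsev (2014)]. Split-sample quadratic statistics and mixtures over signs are classical [Bickel and Ritov (1988), Ingster and Suslina (2003)]. A balance resembling (1.2) occurs in the estimation of singular subspaces [Cai and Zhang (2018)]. The staircases in our lower bounds are finite versions of the examples of Whitney (1935) and Grinberg (1985).

From now on $c$ and $C$ denote positive constants that do not depend on $n$, $a$, $\kappa$, $\theta$ or the particular family. They depend on $Q$ only through the bounds in (A3), when it is assumed. In the upper bounds,

$$k_0=\lceil40c_2/c_1\rceil,\qquad L=4k_0.$$

## 3. Results for a general parameter space.

The first lemma is the extension formula of McShane (1934), with errors.

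**LEMMA 3.1.** *Let $w(z)=\max(\beta_1z,\beta_2z)$. Suppose that, for all $x,x'$ in some set,*

$$v(x)-v(x')\le w(u(x)-u(x'))+e(x)+e(x').$$

*Then there is a function $\phi$ with $\phi(s)-\phi(t)\le w(s-t)$ for all $s,t$, and $|v-\phi\circ u|\le e$ on that set.*

**PROPOSITION 3.1.** *Let $u,v$ be bounded. Suppose that the support of the law $\nu$ of $v(X)$ is an interval $I$, and that $\nu[t-2s,t+2s]\le D\,\nu[t-s,t+s]$ for $t\in I$, $s>0$. Then there is a strictly monotone $\psi$, with absolute slopes in $[1/(2L),L]$, such that*

$$\|u-\psi\circ v\|\le C(L,D)\,\rho_L(u,v).$$

The separating sets of the minimum distance method are unavailable without (A2). The following statistics replace them.

**DEFINITION 3.1.** Fix the design points. A *contrast* for the ordered pair $(u,v)$, with tolerance $a$, rank $J$ and weight $V\ge0$, is a statistic

$$T=\sum_{j=1}^J\langle S_j,S_j'\rangle$$

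with two properties. First, the $2J$ variables $S_j,S'_j$ are sums $\sum w_iZ_i$ over disjoint sets of indices, with nonrandom coefficients satisfying $\sum w_i^2\le2$ in each sum. Second, for every family satisfying (B1) and (B2), conditionally on the design,

$$ET\le64c_2^2V\ \text{ if }\|\theta-u\|_\infty\le a,\qquad ET\ge192c_2^2V\ \text{ if }\|\theta-v\|_\infty\le a,$$

and in both cases $\sum_j(\|ES_j\|_*^2+\|ES_j'\|_*^2)\le CV$.

The contrast *rejects* $u$ if $T>128c_2^2V$, and rejects $v$ otherwise.

**PROPOSITION 3.2.** *If $z\ge1$ and $V\ge C(z+\sqrt{zJ})$, then a member of the pair that lies within $a$ of $\theta$ is rejected with conditional probability at most $e^{-z}$.*

## 4. Discretization and contrasts.

The models are discretized as in Nicoleris and Yatracos (1997).

**LEMMA 4.1.** *For $0<a\le1$, each supermodel has a subset that is $a$-dense in sup-norm and has at most $\exp(Ca^{-r/q})$ elements.*

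The family is not discretized. We compare responses at points that one candidate places close together and the other places far apart. Comparisons whose expected differences have similar directions are pooled.

**LEMMA 4.2.** *Let $u,v$ take values in $G$, and let $0<a\le1$. For any design points there is a contrast for $(u,v)$ with tolerance $a$ and rank at most $C/\max(a,\kappa)$. Its weight $V$ satisfies*

$$\frac1n\sum_{i=1}^n|v(X_i)-\phi(u(X_i))|\le La+C\sqrt{\frac{V+1}n}$$

*for some $L$-Lipschitz $\phi:G\to G$.*

Under (A3) the comparisons can be arranged in chains. Their expectations telescope to long chords of the curve $t\mapsto F_t$, and (B1) controls these chords however often the curve turns.

**LEMMA 4.3.** *Assume* (A3) *and $na^2\ge C$. Let $u,v$ be bounded by $R+1$, and polynomial of degree at most $p$ on each of $J$ cubes partitioning $\mathscr X$. Suppose that $\rho_L(u,v)$, computed with Lebesgue measure, exceeds $8La$. Then there is $\lambda\ge1$ with the following property. Outside a set of designs of probability $Ce^{-cna^2}$, there is a contrast for $(u,v)$ or $(v,u)$ with tolerance $a$, rank at most $CJ\lambda^{3/2}$ and weight at least $cna^2\lambda^{3/4}$.*

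## 5. Estimates and rates of convergence.

Let $0<a\le1$. Let $\Theta_a$ be a set of at most $e^H$ measurable $G$-valued functions, where $H\ge1$. We distinguish two cases.

**Case (i).** The design is arbitrary, and $J=1/\max(a,\kappa)$. Each ordered pair from $\Theta_a$ receives the contrast of Lemma 4.2.

**Case (ii).** Assumption (A3) holds, $\Theta_a$ lies in a fixed ball of $q$-smooth functions on $\mathscr X$, and $J=a^{-d/q}$. Approximate each element within $a$ by Taylor polynomials on a common grid of at most $CJ$ cubes. Apply Lemma 4.3 to the approximations, with $\lambda_0a$ in place of $a$, where $\lambda_0\ge2$ is a large constant. Each pair receives the resulting contrast, when there is one.

**DEFINITION 5.1.** Let $\mathscr D(u)$ be the largest weight of a contrast that rejects $u$, or zero if there is none. The estimator $\hat\theta_n$ minimizes $\mathscr D$ over $\Theta_a$.

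**THEOREM 5.1.** *Assume* (B1) *and* (B2), *with $\kappa=0$ allowed. In either case, suppose that*

$$na^2\ge H+\sqrt{HJ}.$$

*Then, for every $\theta$ within sup-norm distance $a$ of $\Theta_a$,*

$$P[\rho_L(\hat\theta_n,\theta)>Ca]\le e^{-H}.$$

Put

$$a_n(\kappa)=\max\Big\{n^{-q/(2q+r)},\ \min\big(n^{-2q/(5q+r)},\,(n^2\kappa)^{-q/(4q+r)}\big)\Big\},$$

where the last term is infinite for $\kappa=0$, and put

$$r^*=\max\Big\{r,\ \frac{r+\min(q,d)}2\Big\}.$$

**COROLLARY 5.1.** *Assume* (B1) *and* (B2). *For either supermodel and every $q>0$:*

(a) *There is an estimator with $E\rho_L(\hat\theta_n,\theta)\le Ca_n(\kappa)$, uniformly in $\theta$, the family and $Q$. For fixed $\kappa>0$ this rate is $n^{-q/(2q+r)}$.*

(b) *Under* (A3), *even with $\kappa=0$, there is an estimator with $E\rho_L(\hat\theta_n,\theta)\le Cn^{-q/(2q+r^*)}$. The same holds for any subset of $\Theta_{q,d}$ with entropy $O(a^{-r/q})$.*

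*These rates also hold almost surely.*

For the usual families, not even $c_1$, $c_2$ and $\kappa$ are needed.

**COROLLARY 5.2.** *For either supermodel there is an estimator, depending only on the model and the data, with the following property. Suppose that the family satisfies* (A1), *and either is continuously differentiable in $L_1$ or is a location family. Then, for constants $L$ and $C$ depending on the family,*

$$\sup_{\theta,Q}E\rho_L(\hat\theta_n,\theta)\le Cn^{-q/(2q+r)}.$$

The second term of (1.2) cannot be removed.

**THEOREM 5.2.** *Let $c_1$ be small enough and $c_2$ large enough, depending only on $R$, and fix any $L\ge1$. Consider the minimax risk for $\rho_L$ over $\theta$ and over the families satisfying* (B1) *and* (B2). *For large $n$:*

(a) *For either supermodel and every $\kappa\in[0,1]$, there is a design $Q$ for which the risk is at least $ca_n(\kappa)$. For the uniform design it is at least $cn^{-q/(2q+r)}$.*

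(b) *Let $\kappa=0$, $K\ge2$ and $r<\min(q,d)$. For either supermodel and the uniform design, the risk is at least $cn^{-q/(2q+r+\eta)}$, where $\eta=(q-r)/(3q-r)>0$.*

(c) *Let $\kappa=0$. There is a subset of $\Theta_{q,d}$ with entropy $O(a^{-r/q})$ whose risk, for the uniform design, is at least $cn^{-q/(2q+r^*)}$. When $q=d>r$ this holds up to a power of $\log n$.*

*The bounds hold even if $Q$ is known, and the families used also satisfy* (A1) *and* (A4) *uniformly.*

**REMARK 5.1.** Thus $a_n(\kappa)$ is the minimax rate over all designs, with no logarithmic gap. Part (b) shows that (A3) does not restore the principle when $q>r$. Part (c) shows that $r^*$ is the best dimension obtainable under (A3) from entropy and smoothness alone.

One question remains open. Under (A3), with $\kappa=0$ and $r<\min(q,d)$, we do not determine the exact exponent of each supermodel. For $K\ge2$ its effective dimension lies between $r+\eta$ and $r^*$. Also, like its predecessor, the estimator searches a very large set and is not meant for computation.

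## APPENDIX

**PROOF OF LEMMA 3.1.** Take $\phi(s)=\inf_{x'}\{v(x')+e(x')+w(s-u(x'))\}$. The hypothesis gives $\phi(u(x))\ge v(x)-e(x)$, and the choice $x'=x$ gives $\phi(u(x))\le v(x)+e(x)$. The bound on increments follows from subadditivity of $w$. □

**PROOF OF PROPOSITION 3.1.** Let $\phi$ and $\psi_0$ attain the infima in $\rho=\rho_L(u,v)$. The function $e_0(t)=|t-\phi(\psi_0(t))|$ is $2L^2$-Lipschitz, and $\int e_0\,d\nu\le(1+L)\rho$. On $I$ define

$$e(t)=\sup_{s\in I}\{e_0(s)-|s-t|/4\},$$

a $1/4$-Lipschitz majorant of $e_0$.

For $y>0$, the set $\{e>y\}$ is covered by the intervals with center $s$ and radius $4e_0(s)$, where $e_0(s)>y$. On the concentric interval of radius $e_0(s)/(4L^2)$ we have $e_0>y/2$. Vitali's covering lemma and the doubling condition give $\nu(e>y)\le C\nu(e_0>y/2)$. Hence $\int e\,d\nu\le C\rho$.

If $t-s>2(e(s)+e(t))$, then

$$L|\psi_0(t)-\psi_0(s)|\ge t-s-e(s)-e(t)>(t-s)/2.$$

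The set of such pairs in $I^2$ is stable under decreasing $s$ and increasing $t$, so it is connected. Thus $\psi_0(t)-\psi_0(s)$ has one sign on it, say positive. For the other pairs $s\le t$, the Lipschitz property gives

$$\psi_0(t)-\psi_0(s)\ge(t-s)/(2L)-3L(e(s)+e(t)).$$

Apply Lemma 3.1 on $I$ with $w(z)=\max\{Lz,z/(2L)\}$. It yields $\psi$ with the required slopes and $|\psi-\psi_0|\le3Le$. □

**PROOF OF PROPOSITION 3.2.** Put $\xi_j=S_j-ES_j$ and $\xi'_j=S'_j-ES'_j$. Then

$$T-ET=\sum_j\langle\xi_j,ES_j'\rangle+\sum_j\langle S_j,\xi_j'\rangle.$$

Since $E\|\xi_j\|_*\le\sqrt2$, the bounded differences inequality gives $E\exp(c\|\xi_j\|_*^2)\le2$. By independence, $\sum\|\xi_j\|_*^2\le C(J+z)$ except with probability $e^{-z}/3$.

Apply Hoeffding's inequality to the first sum, and to the second conditionally on the $S_j$. With probability at least $1-e^{-z}$,

$$|T-ET|\le C(\sqrt{Vz}+\sqrt{Jz}+z).$$

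Under the hypothesis this is less than $64c_2^2V$. □

**PROOF OF LEMMA 4.1.** By Kolmogorov and Tikhomirov (1959), $\Theta_{q,r_j}$ has a $ca$-dense subset of cardinality at most $\exp(Ca^{-r_j/q})$. Approximating the matrices within $ca^{1/\min(q,1)}$ adds $O(\log(2/a))$ to the entropy. Sums and products are Lipschitz functions of their bounded components. □

**PROOF OF LEMMA 4.2.** Write $u_i,v_i,\theta_i$ for the values at $X_i$. Call $\pi=(i,k)$ a *conflict* if

$$\Delta_\pi:=v_k-v_i>L(|u_k-u_i|+a).$$

Go through the conflicts in decreasing order of $\Delta_\pi$, breaking ties by index. Select each one that is disjoint from those already selected.

Let $e_i=La+\Delta_\pi$ if $i$ belongs to a selected $\pi$, and $e_i=La$ otherwise. Every conflict meets a selected one that is at least as large. Hence $|v_i-v_k|\le L|u_i-u_k|+e_i+e_k$ for all $i,k$. Lemma 3.1, truncation to $G$ and the Cauchy–Schwarz inequality give an $L$-Lipschitz $\phi$ with

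$$\frac1n\sum_i|v_i-\phi(u_i)|\le La+\Big(\frac2n\sum_{\pi\text{ selected}}\Delta_\pi^2\Big)^{1/2}.\tag{A.1}$$

*Types.* The scale of a selected $\pi$ is the number $\delta=\delta_\pi\in\{a,2a,4a,\dots\}$ with $L\delta<\Delta_\pi\le2L\delta$. Its type is $(\delta,\lfloor v_i/\delta\rfloor,\lfloor v_k/\delta\rfloor)$. We have $\delta\le2R/L$, and there are at most $C/\delta$ types of scale $\delta$.

Divide the conflicts of each type into two equal halves, discarding at most one. Let $V$ be the sum of $\delta_\pi^2$ over all first halves. Then

$$\sum\Delta_\pi^2\le4L^2\Big(2V+\sum_\delta C\delta\Big)\le C(V+1).$$

With (A.1), this proves the stated inequality.

*Groups.* Call a type short if $(4L+6)\delta\le\kappa$. Group the short types according to the interval $[j\kappa/2,(j+1)\kappa/2)$ that contains $\delta\lfloor v_i/\delta\rfloor$. Every other type forms its own group. Short types exist only if $\kappa\ge a$. Summing a geometric series shows that there are at most $C/\max(a,\kappa)$ groups.

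For a group $g$ with nonempty halves, set

$$V_g=\sum\delta_\pi^2,\qquad S_g=V_g^{-1/2}\sum\delta_\pi(Z_k-Z_i),$$

the sums running over its first halves. Define $S_g'$ in the same way from the second halves. Put $m_\pi=F_{\theta_k}-F_{\theta_i}$.

If $\|\theta-u\|_\infty\le a$, then $|\theta_k-\theta_i|\le3\delta_\pi$. Both $ES_g$ and $ES'_g$ have norm at most $3c_2V_g^{1/2}$, as required.

Suppose that $\|\theta-v\|_\infty\le a$. Then

$$(L-2)\delta_\pi\le\theta_k-\theta_i\le(2L+2)\delta_\pi,$$

and $\|m_\pi-m_{\pi'}\|_*\le6c_2\delta_\pi$ for conflicts of the same type. Each group admits a unit vector $w$ with $\langle w,m_\pi\rangle\ge20c_2\delta_\pi$ for all its conflicts. For a group of short types this follows from (B2), since the values of $\theta$ involved lie in an interval of length $\kappa$. For any other group, take the direction of one $m_\pi$ and use (B1).

Therefore

$$20c_2V_g^{1/2}\le\|ES_g\|_*\le CV_g^{1/2},\qquad\|ES_g-ES_g'\|_*\le6c_2V_g^{1/2}.$$

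It follows that $\langle ES_g,ES_g'\rangle\ge280c_2^2V_g$. Sum over $g$. □

**PROOF OF LEMMA 4.3.** We may take $p\ge1$. Lebesgue measure is written $|\cdot|$. Two published results are used.

(R) If $P$ is a polynomial of degree at most $p$ and $E$ is a subset of positive measure of a cube $U$, then $\sup_U|P|\le(4d|U|/|E|)^p\sup_E|P|$ [Brudnyi and Ganzburg (1973)].

(T) The volumes of a semialgebraic family of bounded sets form a function of the parameters that is definable in $\mathbb R_{\rm an,exp}$ [Comte, Lion and Rolin (2000)]. This structure is o-minimal [van den Dries and Miller (1994)]. Consequently, a definable function of one variable and finitely many parameters has a number of monotone pieces that is bounded uniformly in the parameters [van den Dries (1998), Chapter 3].

*Step 1: choice of a scale.* For $\tau\in\{a,2a,4a,\dots\}$ consider the strips $\{k\tau\le u<(k+2)\tau\}$, $k\in\mathbb Z$. On each, choose a median of $v$ in $[-R-1,R+1]$, arbitrarily if the strip is null. Call $x$ *$\tau$-irregular* if $v(x)$ differs by more than $k_0\tau$ from the median of a strip containing $x$, or if the same happens with $u$ and $v$ interchanged. Let $N_\tau$ be the set of such points. It is empty when $k_0\tau\ge2R+2$.

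Suppose that $|N_\tau|\le(a/\tau)^{5/4}$ for every $\tau$. Let $e(x)$ be the largest $\tau$ with $x\in N_\tau$, or $a$ if there is none. Then $\int e\le8a$. Given $x,x'$, take the least scale $\tau$ exceeding $e(x)$, $e(x')$ and $|u(x)-u(x')|$. Both points are $\tau$-regular and share a strip, so

$$|v(x)-v(x')|\le2k_0\tau\le L\{|u(x)-u(x')|+e(x)+e(x')\}.$$

By symmetry and Lemma 3.1, $\rho_L(u,v)\le8La$, a contradiction.

So there is a largest $\tau$ with $|N_\tau|>m:=(a/\tau)^{5/4}$. Put $\lambda=\tau/a$. Then

$$\tau\le C,\qquad|N_{256\tau}|\le m/1024.\tag{A.2}$$

After interchanging $u$ and $v$ if necessary, irregular points of measure at least $m/8$ lie on one side of the medians of the $u$-strips with one parity of $k$. Couple them with the opposite halves of their strips. This gives a measure $\pi$ on pairs $(x,x')$, of mass at least $m/8$ and with both marginals at most Lebesgue measure, carried by

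$$|u(x)-u(x')|\le2\tau,\qquad v(x')-v(x)>k_0\tau.\tag{A.3}$$

*Step 2: partition of the levels.* The level of $x$ is $l(x)=\lfloor v(x)/\tau\rfloor$. For a cube $U$ of the partition, put $\mu_U(l)=|\{x\in U:l(x)=l\}|$. Let $n_U$ be the number of levels with $\mu_U(l)>0$. By (T), $\mu_U$ has at most $C$ monotone pieces. Call $U$ *normal at $l$* if

$$\frac m{128}\,\frac{|U|}{n_U}\le\mu_U(l)\le\Lambda\frac{|U|}{n_U},\qquad\Lambda=Cm^{-p}.$$

A point is normal if its cube is normal at its level.

The levels violating the first inequality carry measure at most $m|U|/128$. Those violating the second number fewer than $n_U/\Lambda$ and form at most $C$ runs. If there are any, then $n_U\ge4$, and the oscillation of $v$ on $U$ is at least $n_U\tau/2$. By (R) they carry measure at most $C\Lambda^{-1/p}|U|\le m|U|/128$. Thus the abnormal points have total measure at most $m/64$.

For each $U$, cut $\mathbb Z$ at the ends of the monotone pieces of $\mu_U$. Cut it also where $\mu_U$ crosses either bound above, or a power of two between them. This gives at most $CJ\log(2/m)$ intervals. On each interval, every cube is either abnormal throughout, or normal with $\mu_U$ varying by a factor of at most two. Let $\mu(l)$ be the measure of the normal points of level $l$, and ignore the intervals on which it vanishes.

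*Step 3: a reference curve.* Call $l$ *clean* if the points of $N_{256\tau}$ at that level have measure at most $\mu(l)/4$. Remove from $\pi$ the pairs with an abnormal member, with a member in $N_{256\tau}$, or with $l(x)$ not clean. By (A.2), the mass removed is at most $m/32+6|N_{256\tau}|<m/16$. The remaining pairs satisfy $v(x')-v(x)\le512k_0\tau$.

Each level lies in a $v$-strip of scale $256\tau$. Outside $N_{256\tau}$, the values of $u$ at level $l$ therefore lie in an interval of length $512k_0\tau$. Let $\psi_U(l)$ be the smallest median of $u$ on $\{x\in U:l(x)=l\}$. It belongs to that interval whenever less than half of this set is in $N_{256\tau}$. At a clean level, the normal cubes with this property carry at least half of $\mu(l)$.

For each interval $I$ of Step 2, draw a normal cube $U_I$ with probability proportional to the value of $\mu_U$ at one fixed level of $I$. For every remaining pair with $l(x)\in I$, with probability at least $1/8$,

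$$|u(x)-\psi_{U_I}(l(x))|\le512k_0\tau.$$

Fix cubes for which this holds on pairs of mass at least $m/128$.

By the pigeonhole principle there are integers $i_0$ and $D$, with $k_0\le D\le512k_0+1$, such that pairs of mass at least $cm$ satisfy

$$l(x')=l(x)+D,\qquad|u(x)-\psi(l(x))|\le\tau.$$

Here $\psi=\psi_{U_I}+i_0\tau$ on $I$. Let $E_l$ and $E_l'$ be the sets of normal points with $|u-\psi(l)|\le3\tau$, at levels $l$ and $l+D$ respectively. By (A.3) and the bound on the marginals,

$$\sum_l\varepsilon(l)\ge cm,\qquad\text{where }\varepsilon(l)=\min(|E_l|,|E_l'|).\tag{A.4}$$

*Step 4: blocks.* Refine the partition of $\mathbb Z$ by its translate by $-D$. On a resulting interval $I$, the sets of cubes normal at $l$ and at $l+D$ are fixed. Regard $l$ as a real variable, and the cubes, coefficients, $\tau$, $i_0$ and $D$ as parameters. The median $\psi_{U_I}$ is then definable. By (T), each $|E_l\cap U|$ and $|E_l'\cap U|$ has at most $C$ monotone pieces on $I$.

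Summing over the normal cubes, the total variation of $\varepsilon$ on $I$ is at most $CM_I/\#I$, where

$$M_I=\sum_{l\in I}\{\mu(l)+\mu(l+D)\},\qquad\sum_IM_I\le2.$$

Cut $I$ into at most $k$ blocks of length at most $\lceil\#I/k\rceil$, and replace $\varepsilon$ by its minimum on each block. The sum in (A.4) falls by at most $C/k$. With $k=\lceil C/m\rceil$, at least half of the lower bound remains.

At most $C/\tau$ levels are occupied, so we may also discard the blocks whose minimum is below a small multiple of $m\tau$. Finally, split each block shorter than $4Dc_2/c_1$ into single levels. The number of blocks is now at most

$$CJm^{-1}\log(2/m)\le CJ\lambda^{3/2}.$$

Their lengths $b_j$ and minima $\varepsilon_j$ satisfy $\varepsilon_j\ge cm\tau$ and $\sum b_j\varepsilon_j\ge cm$.

*Step 5: the contrast.* Split the sample into four nearly equal parts, and let $n_j=\lfloor cn\varepsilon_j\rfloor$. Note that $nm\tau\ge na^2/\tau$ is large. By (A3) and Chernoff's bound, each part has at least $n_j$ points in each of $E_l$ and $E'_l$, for all $j$ and all $l$ in block $j$. The exceptional probability is at most

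$$(C/\tau)\exp(-cna^2/\tau)\le Ce^{-cna^2}.$$

For each $l$ in block $j$, pair $n_j$ points $X_i\in E_l$ of the first part with $n_j$ points $X_k\in E_l'$ of the second. Let $S_j$ be the sum of all these differences $Z_k-Z_i$, divided by $\sqrt{n_jb_j}$. Form $S_j'$ from the other two parts. Put $V_j=n_jb_j\tau^2$, so that

$$V=\sum V_j\ge cnm\tau^2=cna^2\lambda^{3/4}.$$

If $\|\theta-u\|_\infty\le a$, paired values of $\theta$ differ by at most $8\tau$. Both $ES_j$ and $ES'_j$ then have norm at most $8c_2V_j^{1/2}$, as required.

Suppose that $\|\theta-v\|_\infty\le a$. Let $t_l$ be the point of $G$ nearest to $l\tau$, and write $F^l=F_{t_l}$. If $x$ has level $l$, then $t_l$ is within $2\tau$ of both $\theta(x)$ and $l\tau$. For a block $\{l_0,\dots,l_0+b-1\}$ put $b_-=\min(b,D)$ and $b_+=\max(b,D)$. Telescoping gives

$$W:=\sum_{l=l_0}^{l_0+b-1}(F^{l+D}-F^l)=\sum_{i=0}^{b_--1}(F^{l_0+b_++i}-F^{l_0+i}).$$

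Each term on the right is within $c_2(b_--1)\tau$ of $F^{l_0+b+D-1}-F^{l_0}$, whose norm is at least $c_1(b_+-4)\tau$. Since $b=1$ or $b\ge4Dc_2/c_1$,

$$\|W\|_*\ge c_1bD\tau/2\ge20c_2b\tau.$$

Hence $ES_j$ and $ES_j'$ are within $4c_2V_j^{1/2}$ of a common vector, whose norm lies between $20c_2V_j^{1/2}$ and $CV_j^{1/2}$. Their inner product is at least $224c_2^2V_j$. Sum over $j$. □

**PROOF OF THEOREM 5.1.** Fix $\theta^*\in\Theta_a$ within $a$ of $\theta$. It suffices to bound $\rho_L(\hat\theta_n,\theta^*)$.

*Case* (i). Apply Proposition 3.2, with $z=4H$, to the at most $2e^H$ contrasts involving $\theta^*$. Except with probability $e^{-H}/2$,

$$\mathscr D(\hat\theta_n)\le\mathscr D(\theta^*)\le C(H+\sqrt{HJ})\le Cna^2.\tag{A.5}$$

Each of the two contrasts between $\hat\theta_n$ and $\theta^*$ rejects one of them, so both weights are at most $Cna^2$. By Lemma 4.2, $\rho_L(\hat\theta_n,\theta^*)$ computed with the empirical design measure $Q_n$ is at most $Ca$.

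The $L$-Lipschitz maps $G\to G$ have an $a$-dense subset of cardinality at most $e^{C/a}$. Consider the functions $h=|\theta^*-\phi\circ u|$ and $h=|u-\phi\circ\theta^*|$, with $\phi$ in this subset and $u\in\Theta_a$. They take values in $[0,2R]$, so Chernoff's bound gives

$$P[Q_nh\le Qh/2]\le\exp\{-nQh/(16R)\}.$$

Except with probability $e^{-H}/2$, all of them therefore satisfy

$$Qh\le2Q_nh+C(H+1/a)/n\le2Q_nh+Ca.$$

The last step uses $na^2\ge H\ge1$. This proves the claim.

*Case* (ii). A contrast with tolerance $\lambda_0a$ for the polynomial approximations is a contrast with tolerance $a$ for the original pair. Its weight and rank meet the requirement of Proposition 3.2, with $z=4H$, provided that

$$c\lambda_0^2na^2\lambda^{3/4}\ge C(H+\lambda^{3/4}\sqrt{HJ}).$$

For a large constant $\lambda_0$ this holds for all $\lambda\ge1$, and the exceptional probability in Lemma 4.3 is at most $e^{-4H}$.

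Thus, with probability at least $1-e^{-H}$, no contrast rejects $\theta^*$, and a contrast exists between $\theta^*$ and every candidate whose Lebesgue loss from it exceeds $Ca$. Each such candidate has $\mathscr D>0=\mathscr D(\theta^*)$ and is not selected. By (A3), the loss under $Q$ is at most a constant times the Lebesgue loss. □

**PROOF OF COROLLARY 5.1.** Take $H=Ca^{-r/q}$ from Lemma 4.1. The condition of Theorem 5.1 holds in case (i) with $a=Ca_n(\kappa)$. Both supermodels lie in a fixed ball of $q$-smooth functions, and the condition holds in case (ii) with $a=Cn^{-q/(2q+(r+d)/2)}$. Choosing the better of the two cases gives (b).

The risk is at most $Ca+Re^{-H}\le Ca$; the bound is trivial if $a>1$. Since $H$ grows as a power of $n$, the Borel–Cantelli lemma gives the last assertion. □

**PROOF OF COROLLARY 5.2.** The map from finite signed measures to their distribution functions in $\mathscr H$ is bounded and injective. Hence (A1) gives the upper bound in (B1).

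In the differentiable case, $\dot F_t$ is continuous, and it never vanishes by (A1). Uniform continuity gives (B2) for some $\kappa>0$, and with it the lower bound in (B1) for $|s-t|\le\kappa$. Compactness and injectivity handle the other pairs.

For a location family $Y=t+\xi$, the function $\langle-1,F_t\rangle$ has derivative $E\varphi(\xi+t)$, where $\varphi$ is the normal density. This is continuous and positive, and both conditions follow.

In either case there is $k^*$ such that (B1) and (B2) hold with $(c_1,c_2,\kappa)=(1/k,k,1/k)$ for all $k\ge k^*$. Take $a=Cn^{-q/(2q+r)}$ and $H=Ca^{-r/q}$, with $na^2\ge2H$. For $k\le H$, let $\mathscr D_k$ be the criterion of case (i) for these constants. Its value of $J$ is at most $H$. By (A.5) there are constants $C_k$, independent of the family, such that

$$P[\mathscr D_k(\theta^*)>C_kH]\le e^{-H},\qquad k^*\le k\le H.$$

Let $k(u)$ be the least positive integer such that $\mathscr D_k(u)\le C_kH$ for all $k(u)\le k\le H$. Choose $\hat\theta_n$ to minimize $k(u)$. Once $H\ge k^*$, with probability at least $1-He^{-H}$, both $\hat\theta_n$ and $\theta^*$ satisfy $\mathscr D_{k^*}\le C_{k^*}H$. The argument following (A.5) completes the proof. □

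Two auxiliary lemmas are needed for Theorem 5.2. We first describe the families.

Fix $0<\ell\le1$ and signs $\sigma_j$, $j\in\mathbb Z$. Let $\zeta$ be the odd function equal to $t$ on $[0,\ell]$, to $2\ell-t$ on $[\ell,2\ell]$, and to zero beyond. With $I_j=[6\ell j-\ell,6\ell j+\ell]$, put

$$z(t)=\sum_j\sigma_j\zeta(t-6\ell j),\qquad y(t)=\int_0^tI\{s\notin\textstyle\bigcup_jI_j\}\,ds.$$

Let $P_t^\sigma$ give the points $1,2$ the probabilities $\frac14(1\pm z(t)/(2R))$, and the points $3,4$ the probabilities $\frac14(1\pm y(t)/(2R))$. Then $F_t$ is a fixed injective affine function of $(z(t),y(t))$.

Both $z$ and $y$ are $1$-Lipschitz. On an interval meeting at most one $I_j$, the function $\sigma_jz+2y$ has slope at least one. On an interval meeting two or more, $y$ increases by at least half the length. Therefore (A1), (A4), (B1) and, for $\kappa\le\ell$, (B2) hold with constants depending only on $R$.

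**LEMMA A.1.** *Let $0<a\le\ell$, and let*

$$\theta_\omega=\theta_0+a\sum_{\nu=1}^M\omega_\nu\chi_\nu,\qquad\omega\in\{0,1\}^M,$$

*be $G$-valued, where the functions $0\le\chi_\nu\le1$ have disjoint supports. Put $\chi=\sum\chi_\nu$. Suppose that for each $\nu$ there is a measure $\pi_\nu$ of mass $c_0/M$ on pairs $(x,x')$ with $\theta_\omega(x')-\theta_\omega(x)=a\omega_\nu$. Suppose also that both marginals of $\sum\pi_\nu$ are at most $Q$. Assume, with $c$ small enough, one of the following.*

1. *$na^2\le cM$.*
2. *$na^2(na^2p_0+\varepsilon)\le cM$, where*
$$p_0\ge1/n,\qquad p_0\ge\max_jQ(\chi>0,\ \theta_0=6\ell j),\qquad\varepsilon=Q(\chi>0,\ \theta_0\notin6\ell\mathbb Z),$$
*and either $\ell=a$ or $Q(\theta_0\in6\ell\mathbb Z)=1$.*

*Then every estimator has risk at least $c_0a/(32L)$ for some $(\omega,\sigma)$.*

**PROOF.** We use the reduction of Assouad (1983), after averaging over independent uniform signs $\sigma_j$.

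Consider first $N$ independent signs with means $s_i$, $|s_i|\le1/2$, all multiplied by one uniform sign. With respect to the uniform law, their density is

$$f_s(\xi)=\frac12\Big\{\prod(1+s_i\xi_i)+\prod(1-s_i\xi_i)\Big\}=\sum_{\#A\text{ even}}\ \prod_{i\in A}s_i\xi_i.$$

By convexity and subadditivity, the squared Hellinger distance satisfies $d_H^2(f_s,f_{s'})\le C|s-s'|^2$. If all $|s_i|,|s_i'|\le a$, then moreover

$$d_H^2(f_s,f_{s'})\le C\min(1,Na^2)\,|s-s'|^2.\tag{A.6}$$

To see this, let $Na^2\le1$. The arithmetic–geometric mean inequality gives $f_s\ge\prod(1-s_i^2)^{1/2}\ge e^{-1}$. By Parseval and Cauchy–Schwarz, along the segment from $s$ to $s'$ the derivative of $f_s$ has squared $L_2$-norm at most

$$|s-s'|^2\sum_{k\text{ odd}}(k+1)\frac{(Na^2)^k}{k!}\le CNa^2|s-s'|^2.$$

This proves (A.6).

Now condition on the design and on the indicators of $Y_i\in\{1,2\}$. Their law does not depend on $(\omega,\sigma)$. Let $N_j$ count the design points with $\theta_0\in[6\ell j-3\ell,6\ell j+3\ell)$. Those among them with $Y_i\in\{1,2\}$ form a mixture as above, with

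$$s_i=\zeta(\theta_\omega(X_i)-6\ell j)/(2R).$$

The mixtures are independent for different $j$. The responses in $\{3,4\}$ are independent signs, and do not depend on $\omega$ where $\theta_0\in6\ell\mathbb Z$.

Fix $\omega$, and sum over $\nu$ the conditional squared Hellinger distances caused by changing $\omega_\nu$. The sum is always at most $Cna^2$. Under condition 2 we have $|s_i|\le a$, and (A.6) bounds it by

$$Ca^2\Big(a^2\sum_jN_jN_j^0+N^*\Big).$$

Here $N_j^0$ counts the points with $\chi>0$ and $\theta_0=6\ell j$, while $N^*$ counts those with $\chi>0$ and $\theta_0\notin6\ell\mathbb Z$. We have $EN^*=n\varepsilon$ and $\sum_jEN_jN_j^0\le n^2p_0+n\le2n^2p_0$. Under either condition, the total variation distance between neighboring values of $\omega$ is therefore at most $1/2$ on average.

Given an estimate $u$ and a pair charged by $\pi_\nu$, guess that $\omega_\nu=1$ exactly when $|u(x)-u(x')|\ge a/(2L)$. These guesses have average error probability at least $1/4$. For $L$-Lipschitz $\phi,\psi$ put

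$$e=|\theta_\omega-\phi\circ u|+|u-\psi\circ\theta_\omega|.$$

A wrong guess implies $e(x)+e(x')\ge a/(2L)$. Integrate against $\sum\pi_\nu$, minimize over $\phi,\psi$, and average. This gives $4E\rho_L\ge c_0a/(8L)$. □

**LEMMA A.2.** *Let $q>1$, let $m,k\ge1$ be integers, and let*

$$0<s\le c\,2^{-k\max(q,m)}\ \text{ if }q\ne m,\qquad0<s\le c\,2^{-km}k^{-m}\ \text{ if }q=m.$$

*There are a function $\Psi(x)=\sum_{i=1}^m2^{i-1}f(x_i)$ and $2^{km}$ disjoint congruent cubes in $[0,1]^m$, with sides between $2^{-k-1}$ and $2^{-k}$, on which $\Psi$ takes the respective values $0,s,\dots,(2^{km}-1)s$. The $q$-smooth norm of $f$ can be made arbitrarily small by decreasing $c$.*

**PROOF.** Put $\Sigma=\sum_{j\le k}2^{j(q-m)/q}$. Starting from $[0,1]$, remove at step $j\le k$ a central gap of length $2^{-jm/q}/\Sigma$ from each of the $2^{j-1}$ current intervals. The total length removed is $1/2$.

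On the final interval with binary address $(b_1,\dots,b_k)$, set $f=s\sum_jb_j2^{m(k-j)}$. The binary digits of $\Psi/s$ interleave the $m$ addresses, which gives the stated values.

Across each gap, interpolate by a rescaled smooth step, flat at both ends. At step $j$ the jump is at most $s2^{m(k-j)}$, that is, $s2^{mk}\Sigma^q$ times the $q$th power of the gap length. By hypothesis $s2^{mk}\Sigma^q\le Cc$. The derivatives of the steps have disjoint supports and $p\ge1$, so the norm of $f$ is at most $Cc$. □

**PROOF OF THEOREM 5.2.** Fix a smooth function with values in $[0,1]$, supported inside the half $\{x_1<1/2\}$ of the unit cube and equal to one on a smaller cube, its *core*. A *bump* is a copy of it rescaled to another cube.

Put $h=C_0a^{1/q}$ with $C_0$ large. Then $a$ times a sum of bumps on disjoint cubes of side at least $h$ has small $q$-smooth norm. For the uniform design, the measures $\pi_\nu$ pair each point of a core with its translate by half a side in the first coordinate. Unused components are $0$ in a sum and $1$ in a product.

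(a) Take the uniform design, $\ell=1$, $\theta_0=0$ and $M\sim h^{-r}$ bumps in the first $r$ coordinates. Condition 1 of Lemma A.1 holds for $a=cn^{-q/(2q+r)}$.

For the other term, put

$$a=c\min\{n^{-2q/(5q+r)},(n^2\kappa)^{-q/(4q+r)}\},\qquad\ell=\max(a,\kappa).$$

Then

$$n^2a^4\ell\le c^4a^{-r/q}.\tag{A.7}$$

By the first construction we may assume that $a\ge n^{-q/(2q+r)}$. Hence $1/n\le\ell\le c^4a^{r/q}$, and $h^r/\ell$ is large.

Let $\theta_0(x)=g(x_1)$, where $g$ is a fixed smooth function of small norm with $g(t)=g(t+2/3)=\beta t$ on $[0,1/3]$, $\beta>0$. Place $M\sim h^{-r}$ bumps on a grid of side $h$ in $[0,1/3]^r$. At most $h^{1-r}$ cores share a projection on the first axis. On that projection $g$ takes at least a constant times $h/\ell$ values in $6\ell\mathbb Z$. We can therefore assign $k\sim h^r/\ell$ such values to each bump, using no value twice.

For each assigned value, choose a point $x'$ of the core where $\theta_0$ takes it. Pair $x'$ with its translate by $2/3$ in the first coordinate. Let $Q$ be uniform on these $2kM$ points. Lemma A.1 applies with $c_0=1/2$, $\varepsilon=0$ and $p_0=C\ell$, and condition 2 follows from (A.7).

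(b) Put

$$\ell=a=cn^{-q/(2q+r+\eta)},\qquad b=\lfloor h^{-2q/(3q-r)}\rfloor.$$

Then $b\to\infty$ and $bh\sim h^\eta\to0$. Let $g$ rise through the values $0,6a,\dots,6a(b-1)$ on $b$ equal plateaus in $[0,1]$, joined by strictly increasing smooth steps of width $h$. Its norm is small because $q>1$.

Take $\Psi$ from Lemma A.2 with $m=r$, $s=6ab$ and $2^{-k}\sim(ab)^{1/q}$. Set

$$\theta_0(x)=\Psi(x_1,\dots,x_r)+g(x_{r+1}).$$

Fill the cubes on which $\Psi$ is constant with $M\sim h^{-r}$ bumps of side $h$. Where $\chi>0$, a value of $\theta_0$ in $6a\mathbb Z$ determines both the cube and the plateau of $g$. For the uniform design we may thus take

$$p_0=2^{-kr}/b\sim h^{r+2\eta},\qquad\varepsilon\le bh\le h^\eta.$$

Here $p_0\ge1/n$ for large $n$. Since $na^2$ is a small multiple of $h^{-r-\eta}$, condition 2 holds. This proves the additive case.

For products, replace $\theta_\omega$ by $e^{\theta_\omega}/4$, which is a product of two admissible components. Replace $P_t^\sigma$ by $P^\sigma_{\Phi(t)}$, where $\Phi:G\to G$ is a fixed increasing bi-Lipschitz map equal to $\log4t$ near $1/4$. The data are unchanged. The loss, $L$, $c_1$ and $c_2$ change only by constant factors.

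(c) If $r^*=r$, use the first construction in (a). Otherwise $r<\min(q,d)$. For small dyadic $a$ put $\ell=a$. Take $\theta_0=\Psi$ from Lemma A.2, with $m=d$, $s=6a$ and $k$ as large as allowed. If the constant in that lemma is small, the cubes have side at least $h$. Their number $J$ satisfies

$$J\sim a^{-\min(1,d/q)}\ \text{ if }q\ne d,\qquad J\sim a^{-1}\{\log(1/a)\}^{-d}\ \text{ if }q=d.$$

Put one bump on each cube. Divide the bumps into $M\sim a^{-r/q}$ equal groups, with $M$ a power of two, and let $\chi_\nu$ be the sum over group $\nu$. Then $\varepsilon=0$ and $p_0=1/J$. Condition 2 becomes $na^2\le c\sqrt{MJ}$. The largest dyadic $a$ satisfying it gives the asserted rate, and $J\le n$ for large $n$.

Let the class be the union of these finite sets over all small dyadic $a$. It remains to bound its entropy at accuracy $\delta$. The members with $a\ge\delta$ number at most $\exp(C\delta^{-r/q})$. Every other member is within $\delta$ of a sum of $d$ univariate $q$-smooth functions of bounded norm, and such sums have entropy $O(\delta^{-1/q})$. The entropy of the class is therefore $O(\delta^{-r/q})$. □

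## REFERENCES

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296** 1021–1024.

BALABDAOUI, F., HENZI, A. and LOOSER, L. (2024). Estimation and convergence rates in the distributional single index model. arXiv:2310.13973.

BARAUD, Y. and BIRGÉ, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 285–314.

BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

BARAUD, Y. and CHEN, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

BERMAN, P., RASKHODNIKOVA, S. and YAROSLAVTSEV, G. (2014). $L_p$-testing. In *Proc. 46th ACM Symposium on Theory of Computing* 164–173.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

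BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

BRUDNYI, YU. A. and GANZBURG, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

CAI, T. T. and ZHANG, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46** 60–89.

CHEN, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

COMTE, G., LION, J.-M. and ROLIN, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

*Deep transformation model* (2024). arXiv:2410.19226.

GOLDENSHLUGER, A. and LEPSKI, O. (2009). Structural adaptation via $\mathbb L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** 41–71.

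GRINBERG, E. L. (1985). On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* **92** 733–734.

HAN, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* **35** 303–316.

HOROWITZ, J. L. and MAMMEN, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

KOLMOGOROV, A. N. and TIKHOMIROV, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** 3–86.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

MCSHANE, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837–842.

NICOLERIS, T. and YATRACOS, Y. G. (1997). Rates of convergence of estimates, Kolmogorov's entropy and the dimensionality reduction principle in regression. *Ann. Statist.* **25** 2493–2511.

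SHERMAN, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61** 123–137.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

VAN DEN DRIES, L. and MILLER, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* **85** 19–56.

WHITNEY, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* **1** 514–517.
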